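# Analyzing Distances and Reachability with Node Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give polynomial-time node-private algorithms for global statistics of a network, with accuracy guarantees that hold on every input. The main example is the distance distribution of an $n$-node graph. For distances up to $n^{o(1)}$ and privacy parameter $\epsilon\ge n^{-o(1)}$, with high probability each released count lies between its true value and its value after the deletion of some $n^{o(1)}$ nodes. The error of a Lipschitz extension with Laplace noise can be larger by a factor of $n^{1-o(1)}$.

The guarantee extends to every query that counts answers certified by $n^{o(1)}$ nodes, provided there are polynomially many candidate answers and minimum-weight certificates can be found efficiently. For directed reachability, we obtain it with $n^{\gamma}$ deletions, for any constant $\gamma>0$. For all these queries we also give a reduction that runs any pure record-level private algorithm on the answers and achieves $(\epsilon,\delta)$-node privacy. Our main tool is a lifted linear program that conditions on hash values of the deleted nodes.

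Finally, under the Strongish Planted Clique Hypothesis, no polynomial-time private algorithm with failure probability $1/n$ can reduce the number of deletions to $2^{(\log n)^a}$ for a constant $a<1/4$, even for counting pairs within distance 3.

## 1 Introduction

Empirical studies of a social network usually report its degree distribution, its clustering, and how far apart its members are. Kasiviswanathan, Nissim, Raskhodnikova and Smith [1] showed how to release degree distributions and subgraph counts under *node* differential privacy, which hides each person along with all of that person's relationships. This paper concerns the third kind of question. How many pairs of people are within six steps of each other? How large is the giant component? How far does an outbreak spread?

The methods of [1] exploit the fact that a node of low degree has little influence on a local statistic. Global statistics lack this property. Deleting the root of a complete binary tree changes the number of pairs within distance $2\log n$ by $\Omega(n^2)$. Conversely, a node of very high degree can have little influence when other nodes offer equally short routes. The attainable accuracy depends on how redundant the network is.

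We therefore ask for an estimate $\hat f$ of the statistic $f$ such that

$$f(G\setminus X)\;\le\;\hat f\;\le\; f(G)\qquad\text{for some set $X$ of at most $\lambda$ nodes.}\tag{1}$$

In words, privacy should cost no more accuracy than losing $\lambda$ participants could. This is optimal in a local sense: every private algorithm incurs a $1/(2\lambda)$ fraction of that error on some graph within $\lambda$ deletions of $G$ (Lemma 3.1).

Fang, Dong and Yi [2] achieve (1) with $\lambda=O(\log n/\epsilon)$ by examining all sets of $\lambda$ nodes, which takes superpolynomial time. The standard efficient alternative is to add noise to a Lipschitz extension of $f$. For distances, this can give error $n^{2-o(1)}$ on graphs where (1), with $\lambda=n^{o(1)}$, gives $n^{1+o(1)}$ (Lemma 3.2).

We achieve (1) in polynomial time. For the distance distribution up to distance $t$, our algorithm is $\epsilon$-node-private, fails with probability at most $1/n$, and has

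$$\lambda=2^{O\left(\sqrt{\log n\,\cdot\,\log(t\log n/\epsilon)}\right)}.$$

This is $n^{o(1)}$ whenever $t$ and $1/\epsilon$ are. No assumption is made about the graph.

The algorithm applies to a broad class that we call *witness queries* (Theorem 6.1). These count answers that have at least one small certificate, where the cheapest certificate can be found efficiently. The class includes counts of distinct answers to any fixed existential first-order query. Reachability has no small certificates, and for it we obtain $\lambda=n^{\gamma}(\log n/\epsilon)^{O(1/\gamma)}$ in time $n^{O(1/\gamma)}$.

The main idea is to replace the search over deletion sets by a relaxation with two properties. Rewiring one node must be absorbed by one extra unit of deletion budget, which gives privacy. A fractional solution must also be matched by a small set of real deletions, which gives accuracy.

The natural linear program lacks the second property, because it can spread its budget thinly over many nodes. We counter this by conditioning: if an answer is destroyed only by unlikely deletions, then learning about one of them makes its destruction much more likely, and this cannot happen many times in a row. Conditioning on $r$ nodes would require $n^r$ variables. We condition only on short hash values of the nodes, which permits a superconstant number of rounds in a program of polynomial size.

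Our second result concerns the optimal *solutions* of this program. We bound their local sensitivity and derive a generic reduction (Theorem 7.1). Any pure differentially private algorithm that protects a single answer, such as one nearby pair, can be run with $(\epsilon,\delta)$-node privacy. Its privacy parameter is divided by roughly the number of answers that $\lambda$ deletions can destroy.

Finally, we give evidence that $\lambda$ cannot be made polylogarithmic. Under the Strongish Planted Clique Hypothesis, polynomial-time algorithms with failure probability $1/n$ cannot achieve $\lambda=2^{(\log n)^a}$ for any constant $a<1/4$ (Theorem 8.1). For constant $t$ and $\epsilon$, our algorithm achieves every $a>1/2$. We do not close this gap, and we have not optimized the polynomial running times.

### 1.1 Related Work

Accurate node-private algorithms for sparse graphs originate in [1] and in the work of Blocki *et al.* [3] and Chen and Zhou [4]. Raskhodnikova and Smith [5] constructed vector-valued Lipschitz extensions and showed how to choose among extensions privately. Recent generic reductions [6, 7, 8] improve on the projection of [1]. They enforce a degree bound, and so do not control the statistics studied here. Kalemaj *et al.* [9] release the *number* of connected components, which does have low sensitivity on bounded-degree graphs. Work on private shortest paths following Sealfon [10] treats the topology as public.

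The closest work is the shifted inverse mechanism of Fang, Dong and Yi [2]. Guarantee (1), its local optimality, and the selection step in Lemma 2.1 come from that paper. So does the idea of substituting a linear program for the exact minimum, which they apply to several functions, including sums and distinct counts. Linder *et al.* [11] extend such guarantees to black-box functions and prove query lower bounds in that model. Efficient algorithms for counting distinct answers also appear in [4, 12, 13], with error governed by how many answers a person takes part in. To our knowledge, no polynomial-time algorithm was known to satisfy (1) with $\lambda=n^{o(1)}$ for general queries whose answers have several certificates.

Hopkins *et al.* [14] used convex hierarchies to build low-sensitivity scores for statistical estimation. Our program is modeled on the Sherali–Adams hierarchy [15]. Rounding each item with probability proportional to its fractional value, and then repeating, follows the faithful rounding of Chlamtáč, Dinitz and Krauthgamer [16]. Nodes are recovered from heavy buckets as in the count-min sketch [17]. Lemma 5.4 is a node version of a theorem of Gupta [18]. Our hardness proof uses the hypergraph of small cliques, as Manurangsi, Rubinstein and Schramm [19] do for densest subhypergraph. The hashed program, its stability properties and its analysis are the new ingredients.

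**Organization.** Section 2 reviews node privacy and a private selection procedure. Section 3 introduces witness queries. Section 4 defines the lifted program, and Section 5 rounds it. Section 6 uses the program to release counts, and Section 7 gives the generic reduction. Section 8 proves the lower bound.

## 2 Preliminaries

**Notation.** All input graphs have node set $V=[n]=\{1,\dots,n\}$, and $n\ge2$ is public. Graphs are undirected, except that directed graphs are allowed for reachability. For $X\subseteq V$, the graph $G\setminus X$ is obtained by removing all edges that touch $X$. Logarithms are base 2, and $\ln$ is the natural logarithm. Throughout, $1/n\le\epsilon\le1$, and the failure probability $\beta$ satisfies $2^{-n}\le\beta\le1/2$. We assume exact sampling from explicitly given distributions.

### 2.1 Node Privacy

Graphs $G$ and $G'$ are *neighbors* if, for some node $w$, they agree on all edges not touching $w$. In particular, a graph is its own neighbor.

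**Definition 2.1 (Node Privacy [1, 20]).** *An algorithm $\mathcal A$ is $(\epsilon,\delta)$-node-private if $\Pr[\mathcal A(G)\in E]\le e^\epsilon\Pr[\mathcal A(G')\in E]+\delta$ for all neighbors $G,G'$ and all events $E$. If $\delta=0$, it is $\epsilon$-node-private.*

We use two standard facts. Privacy parameters add under composition. Also, if a score $q(a,G)$ changes by at most 1 between neighbors, then sampling $a$ with probability proportional to $e^{-\epsilon q(a,G)/2}$ is $\epsilon$-node-private. This is the exponential mechanism [21].

### 2.2 Selecting from a Ladder

Given an integer $N\ge1$, we fix

$$h=\Big\lceil \tfrac{2}{\epsilon}\ln\tfrac{2N}{\beta}\Big\rceil,\qquad K=6h+3 .$$

A *ladder* is a sequence of functions $u_0,\dots,u_{2h}$ from graphs to $\{0,\dots,N\}$ such that $u_{i+1}(G')\le u_i(G)$ for all neighbors $G,G'$ and all $i<2h$.

**Lemma 2.1 (Shifted Inverse Mechanism [2]).** *For every ladder there is an $\epsilon$-node-private algorithm that outputs an integer in $\{0,\dots,N\}$, and this integer lies in $[u_{2h}(G),u_0(G)]$ with probability at least $1-\beta/2$. Given the values $u_i(G)$, it runs in time polynomial in $N$ and $h$.*

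*Proof.* Let $\mathrm{rk}(a)$ be the least $i$ with $u_i(G)\le a$, or $2h+1$ if there is none. It changes by at most 1 between neighbors. Apply the exponential mechanism with score
$$q(a,G)=\max\{\mathrm{rk}(a)-h,\;h+1-\mathrm{rk}(a-1)\}.$$
The candidate $a=u_h(G)$ has score at most 0. If $a<u_{2h}(G)$, then $\mathrm{rk}(a)=2h+1$. If $a>u_0(G)$, then $\mathrm{rk}(a-1)=0$. In both cases the score is at least $h+1$, so the failure probability is at most $Ne^{-\epsilon(h+1)/2}\le\beta/2$. ∎

## 3 Witness Queries

**Definition 3.1 (Witness Query).** *A witness query has $N=n^{O(1)}$ terms. For each term $p\in[N]$ and graph $G$, it specifies a family $\mathcal W_p(G)$ of nonempty node sets, called witnesses, such that:*

1. *Whether $W\in\mathcal W_p(G)$ depends only on $p$ and the labeled subgraph of $G$ induced by $W$.*
2. *Given $G$, $p$ and nonnegative rational node weights, a polynomial-time algorithm finds a witness of minimum total weight or reports that there is none.*

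*A term with at least one witness is an* answer*, and $f(G)$ is the number of answers. The query has* width *$s\le n$ if every witness has at most $s$ nodes.*

The following examples are the ones we need.

**(1) Distances.** Let $f_t(G)$ count unordered pairs of distinct nodes at distance at most $t$. The witnesses of a pair are the node sets of paths with at most $t$ edges that join it. The width is at most $t+1$, and Bellman–Ford finds a minimum-weight witness. We write $f_\infty$ for the number of connected pairs.

**(2) Reachability.** Let $f_{\rm reach}(G)$ count ordered pairs $(u,v)$ of distinct nodes with a directed path from $u$ to $v$. The witnesses are the node sets of these paths.

**(3) Distinct answers.** For a fixed quantifier-free formula $\varphi$, count the node tuples $\bar u$ that satisfy $\exists\bar v\,\varphi(\bar u,\bar v)$. The number of nodes lying in a triangle is one such count. The width is constant, and witnesses can be enumerated.

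Let $f(G;X)$ be the number of terms that have a witness disjoint from $X$. In examples (1) and (2), $f(G;X)=f(G\setminus X)$. The *down sensitivity at distance $\lambda$* is
$$DS_\lambda(G)=f(G)-\min_{|X|\le\lambda}f(G;X).$$

We also use a cruder measure of influence. Choose a distribution over witnesses for each answer, and take the largest expected number of chosen witnesses that contain any one node. Let $\mathrm{load}(G)$ be the minimum of this quantity over all choices. For distances, it is at most the maximum betweenness centrality, with endpoints counted.

The first lemma is the standard justification for using $DS_\lambda$ as a benchmark.

**Lemma 3.1 (cf. [2]).** *Let $f$ be $f_t$ or $f_{\rm reach}$, and let $\lambda\ge1$. For every graph $G$ and every $1$-node-private algorithm, there is a set $X$ with $|X|\le\lambda$ such that the error on $G\setminus X$ is at least $DS_\lambda(G)/(2\lambda)$ with probability at least $1/4$.*

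*Proof.* Delete the nodes of a worst set one at a time. Some step changes $f$ by at least $DS_\lambda(G)/\lambda$. The open intervals of radius $DS_\lambda(G)/(2\lambda)$ around the values before and after that step are disjoint. Suppose each has probability above $3/4$ on its own graph. By privacy, the first has probability above $3/(4e)>1/4$ on the second graph, a contradiction. ∎

The second lemma shows that adding noise to a Lipschitz extension cannot meet the benchmark, even if the sensitivity is chosen to suit the input.

**Lemma 3.2.** *Let $\lambda+1\le n/2$, and let $G$ be the complete bipartite graph with a side of size $\lambda+1$. For the query $f_2$, we have $DS_\lambda(G)\le\lambda n$. However, every function $g$ with global node sensitivity $\tau$ that agrees with $f_2$ on the edgeless graph satisfies*
$$|g(G)-f_2(G)|+\tau\ge\tbinom n2/(\lambda+1).$$

*Proof.* After $\lambda$ deletions both sides are nonempty, so all remaining pairs are still within distance 2. The edgeless graph is reached from $G$ by rewiring $\lambda+1$ nodes. Hence $g(G)\le(\lambda+1)\tau$, whereas $f_2(G)=\binom n2$. ∎

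## 4 A Lifted Linear Program

### 4.1 The Program

Fix a depth $r\ge1$ and maps $\pi_1,\dots,\pi_m:V\to[B]$, chosen independently of the graph. A *bucket* is a pair $c=(j,b)\in[m]\times[B]$, and we write $v\in c$ if $\pi_j(v)=b$. Each node lies in exactly $m$ buckets.

A *state* is a sequence $T$ of at most $r$ buckets. It is *internal* if its length is less than $r$. We write $\emptyset$ for the empty state and $Tc$ for $T$ followed by $c$.

**Definition 4.1 (Function $g_k$).** *For an integer $k\ge0$, the program $LP_k(G)$ has nonnegative variables $x_T$ and $y_{p,T}$ for all states $T$, variables $z_{p,T,v}$ for internal states $T$, and variables $\xi_v$. Here $p$ ranges over terms and $v$ over nodes. The constraints are*

$$
\begin{aligned}
&\text{(A)}\quad x_\emptyset=1,\qquad y_{p,T}\le x_T &&\text{for all } p,T;\\
&\text{(B)}\quad \textstyle\sum_c x_{Tc}\le mk\,x_T &&\text{for internal } T;\\
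&\text{(C)}\quad \textstyle\sum_{v\in W}z_{p,T,v}\ge y_{p,T} &&\text{for all } p,\text{ internal } T,\ W\in\mathcal W_p(G);\\
&\text{(D)}\quad \textstyle\sum_{v\in V}z_{p,T,v}\le k\,y_{p,T} &&\text{for all } p,\text{ internal } T;\\
&\text{(E)}\quad \textstyle\sum_{v\in c}z_{p,T,v}\le k\,y_{p,Tc} &&\text{for all } p,\text{ internal } T,\text{ buckets } c;\\
&\text{(F)}\quad z_{p,\emptyset,v}\le\xi_v,\qquad \textstyle\sum_u\xi_u\le k &&\text{for all } p,v.
\end{aligned}
$$

*Write $y_p=y_{p,\emptyset}$. Let $Y_k(G)\subseteq[0,1]^N$ be the set of vectors $y=(y_p)$ that arise from feasible solutions, and let*
$$g_k(G)=N-\max_{y\in Y_k(G)}\|y\|_1 .$$

To interpret the variables, imagine a random set $X$ of at most $k$ deleted nodes. Then $x_T$ is the probability that every bucket of $T$ meets $X$. The variable $y_{p,T}$ is the probability that, in addition, $X$ meets every witness of $p$. The variable $z_{p,T,v}$ further requires $v\in X$. Finally, $\xi_v$ is the probability that $v\in X$.

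**Lemma 4.1.** *For all $G$ and $k$:*

1. *Every optimal solution has $y_p=1$ for all terms $p$ that are not answers.*
2. *$\max\{0,\ f(G)-k\cdot\mathrm{load}(G)\}\le g_k(G)\le f(G)$. In particular, $g_0=f$.*
3. *An optimal solution can be computed in time polynomial in $n$, $k$ and the number of states.*

*Proof.* Setting $x_\emptyset=1$ and all other variables to 0 is feasible. In any feasible solution, the variables of a term without witnesses can be reset to $y_p=1$ and 0 elsewhere. This gives Item 1 and $g_k\le f$.

Constraint (A) gives $g_k\ge0$. For an answer $p$, constraints (C) and (F) give $y_p\le\sum_{v\in W}\xi_v$ for every witness $W$. Average over the distributions defining $\mathrm{load}(G)$ and sum over answers. The total is at most $k\cdot\mathrm{load}(G)$, which completes Item 2.

A minimum-weight witness under the weights $z_{p,T,\cdot}$ gives a separation oracle for (C). The other constraints can be listed, and they bound all variables. The ellipsoid method therefore solves the program exactly [22]. ∎

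### 4.2 Stability

The next two lemmas hold for every choice of the maps $\pi_j$.

**Lemma 4.2 (Shift).** *If $G$ and $G'$ are neighbors, then $Y_k(G)\subseteq Y_{k+1}(G')$. Consequently, $g_{k+1}(G')\le g_k(G)$.*

*Proof.* Let $w$ be the rewired node, and take a feasible solution of $LP_k(G)$. For a state $T$, let $\bar T$ be the state obtained by erasing all buckets that contain $w$. If $T$ is internal, so is $\bar T$. Define
$$x'_T=x_{\bar T},\qquad y'_{p,T}=y_{p,\bar T},\qquad z'_{p,T,v}=\begin{cases}z_{p,\bar T,v}&\text{if }v\ne w,\\ y_{p,\bar T}&\text{if }v=w.\end{cases}$$
Let $\xi'_w=1$, and let $\xi'_v=\xi_v$ for $v\neq w$. Then $y'_p=y_p$, and (A) and (F) hold with budget $k+1$. We check the remaining constraints.

- (B): Each of the $m$ buckets $c\ni w$ has $x'_{Tc}=x_{\bar T}$. The others have $x'_{Tc}=x_{\bar Tc}$ and contribute at most $mk\,x_{\bar T}$ in total.
- (C): A witness containing $w$ is covered by $z'_{p,T,w}$. A witness in $G'$ that avoids $w$ is also a witness in $G$.
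- (D): The sum is at most $k\,y_{p,\bar T}+y_{p,\bar T}$.
- (E): If $w\notin c$, use (E) for $\bar T$ and $c$. If $w\in c$, then $y'_{p,Tc}=y'_{p,T}$, and the constraint follows from the new (D). ∎

**Lemma 4.3 (Union).** *If $y\in Y_k(G)$ and $y'\in Y_{k'}(G)$, then their coordinatewise maximum $y\vee y'$ lies in $Y_{k+k'}(G)$.*

*Proof.* Take corresponding feasible solutions, and set $x''=x\vee x'$ and $\xi''=\xi\vee\xi'$. For each term $p$, copy all its variables from the solution with the larger value of $y_p$. Constraint (B) holds because
$$\sum_cx''_{Tc}\le mk\,x_T+mk'x'_T\le m(k+k')x''_T .$$
Similarly, $\sum_v\xi''_v\le k+k'$. Every constraint involving a term has only been relaxed. ∎

## 5 Rounding the Program

This section shows that a small set of real deletions brings the count down to about $g_K(G)$. The rounding is used only in the analysis.

### 5.1 From the Program to a Few Fractional Cuts

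Fix an optimal solution of $LP_K(G)$, and let $\Lambda=\lceil(4N)^{1/r}\rceil$. Call a state *live* if it is internal and $x_T>0$. A live state defines node weights
$$\ell_T(v)=2K\Lambda\cdot\min_{c\ni v}\frac{x_{Tc}}{x_T}.$$
Write $\ell_T(W)=\sum_{v\in W}\ell_T(v)$. A live state $T$ *cuts* a term $p$ if $\ell_T(W)\ge1$ for all $W\in\mathcal W_p(G)$. The weights do not depend on $p$, so one state can cut many terms.

**Lemma 5.1.** *If $y_p>1/(4N)$, then $\displaystyle\sum_{T\text{ cuts }p}x_T\ge y_p/(2K)^r$.*

*Proof.* For states with $x_T>0$, put $\rho(T)=y_{p,T}/x_T\le1$. Let $\mathcal S_i$ be the set of states of length $i$ with $x_T>0$ and $\rho(T)\ge\Lambda^iy_p$. Then $\mathcal S_0=\{\emptyset\}$. The set $\mathcal S_r$ is empty, because $\Lambda^ry_p>1$.

Let $i<r$, and suppose $T\in\mathcal S_i$ does not cut $p$. Take a witness $W$ with $\ell_T(W)<1$. Call a bucket $c$ *rising* if $y_{p,Tc}>\Lambda\rho(T)\,x_{Tc}$. For a rising bucket, (A) gives $x_{Tc}>0$, and hence $Tc\in\mathcal S_{i+1}$.

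Suppose $v$ lies in no rising bucket. Applying (E) to the bucket $c$ that attains the minimum in $\ell_T(v)$ gives
$$z_{p,T,v}\le K\,y_{p,Tc}\le K\Lambda\rho(T)\,x_{Tc}=\tfrac12\,y_{p,T}\,\ell_T(v).$$
Such nodes therefore contribute at most $y_{p,T}/2$ to constraint (C) for $W$. The nodes in rising buckets contribute at least $y_{p,T}/2$. Applying (E) to those buckets gives
$$y_{p,T}\le2K\sum_{c\text{ rising}}y_{p,Tc}.$$

Let $a_i$ be the sum of $y_{p,T}$ over $\mathcal S_i$, and let $b_i$ be the part of this sum from states that cut $p$. Distinct states have distinct extensions, so $a_i\le b_i+2Ka_{i+1}$. Since $a_0=y_p$ and $a_r=0$,
$$y_p\le\sum_{i<r}(2K)^ib_i\le(2K)^r\sum_{T\text{ cuts }p}x_T .\qquad∎$$

**Lemma 5.2.** *Let $J=\lceil(2mK^2)^r\ln(4N)\rceil$. There is a set of at most $J$ live states such that at most $g_K(G)+\frac14$ terms are cut by none of them.*

*Proof.* By (B), the sum of $x_T$ over live states is at most $\sum_{i<r}(mK)^i\le(mK)^r$. Draw $J$ live states independently, with probabilities proportional to $x_T$.

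If $y_p>1/(4N)$, Lemma 5.1 shows that each draw cuts $p$ with probability at least $y_p/(2mK^2)^r$. By convexity, the probability that no draw cuts $p$ is at most
$$(4N)^{-y_p}\le1-y_p+\frac{1}{4N}.$$
If $y_p\le1/(4N)$, the right-hand side is at least 1 and is again an upper bound. Summing over $p$, the expected number of uncut terms is at most $g_K(G)+\frac14$. ∎

It remains to replace each weight function $\ell_T$ by a small node set that meets every witness of every term cut by $T$.

### 5.2 Queries of Small Width

For a query of width $s$, set
$$m=\lceil\log n\rceil,\qquad Q=mKs,\qquad r=\Big\lceil\sqrt{\log(4N)/\log Q}\,\Big\rceil,\qquad B=8K^2\Lambda s .$$
Choose all values $\pi_j(v)\in[B]$ independently and uniformly. Call the maps *good* if, for every set $H$ of at most $mB/4$ buckets, fewer than $2B$ nodes have all their buckets in $H$.

**Lemma 5.3.** *The maps are good with probability at least $1-\beta/2$. If they are good, then for every live state $T$, some set of fewer than $2B$ nodes meets every witness of every term cut by $T$.*

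*Proof.* Fix $H$, and suppose it contains $H_j$ buckets of the $j$-th map. A given node has all its buckets in $H$ with probability $\prod_j(H_j/B)\le4^{-m}$, by the AM–GM inequality. A union bound over $H$ and over sets of $2B$ nodes bounds the failure probability by
$$2^{mB}\,n^{2B}\,4^{-2mB}\le2^{-mB}\le\beta/2 .$$

Let $X_T=\{v:\ell_T(v)\ge1/s\}$. This set meets every witness $W$ with $\ell_T(W)\ge1$. Every bucket $c$ of a node in $X_T$ has $x_{Tc}\ge x_T/(2K\Lambda s)$. By (B), at most $2mK^2\Lambda s=mB/4$ buckets satisfy this inequality. Hence $|X_T|<2B$. ∎

### 5.3 Reachability

For $f_{\rm reach}$ and a constant $\gamma\in(0,1]$, set $m=1$, $B=n$, $\pi_1(v)=v$ and $r=\lceil4/\gamma\rceil$. Constraint (B) gives $\ell_T(V)\le2K^2\Lambda$ for every live state. We round these weights with the following lemma, whose proof adapts that of [18].

**Lemma 5.4.** *Let a directed graph have nonnegative node weights $\ell$ of total weight at most $\sigma$. Call an ordered pair $(a,b)$ far if every path from $a$ to $b$ has weight at least 1, endpoints included. Then some set of at most $3\sigma(6\sigma+1)$ nodes meets every path of every far pair.*

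*Proof.* We remove nodes in rounds. Suppose a far pair $(a,b)$ is still joined by a path in the current graph. Let $U$ be the set of nodes that are reachable from $a$ and can reach $b$. Every path between nodes of $U$ stays in $U$. For $v\in U$, let $d(v)$ be the least weight of a path from $a$ to $v$.

For $\theta\in[1/3,2/3]$, partition $U$ into
$$U^-=\{v:d(v)<\theta\},\qquad C=\{v:d(v)-\ell(v)<\theta\le d(v)\},\qquad U^+=\{v:d(v)-\ell(v)\ge\theta\}.$$
For uniformly random $\theta$, the expected size of $C$ is at most $3\ell(U)$. Choose $\theta$ with $|C|\le3\ell(U)$, and remove $C$. No edge leads from $U^-$ to $U^+$. Since $a\notin U^+$ and $b\notin U^-$, no path from $a$ to $b$ remains.

Consider $v\in U^-$ and a path from $v$ to $b$ before the removal. The part after its last node in $U^-$ has weight at least $1-\theta\ge1/3$, and $v$ can no longer reach any node of this part.

Similarly, consider $v\in U^+$ and a path from $a$ to $v$. The part before its first node in $U^+$ has weight at least $\theta\ge1/3$, and no node of this part can still reach $v$.

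Thus, whenever $v$ lies in $U$ and survives, either the weight reachable from $v$ or the weight that reaches $v$ falls by at least $1/3$. Each node therefore lies in $U$ in at most $6\sigma+1$ rounds. Summing $3\ell(U)$ over the rounds proves the bound. ∎

### 5.4 Summary

From now on we work in one of two settings, with the parameters chosen above.

- **Width $s$.** The query is any witness query of width $s$. The running time is $n^{O(1)}$, with an exponent independent of $s$, and
$$\lambda=2^{O\left(\sqrt{\log n\,\cdot\,\log(s\log(n/\beta)/\epsilon)}\right)}.$$
- **Reachability.** The query is $f_{\rm reach}$. The running time is $n^{O(1/\gamma)}$, and
$$\lambda=n^\gamma\,(\log(n/\beta)/\epsilon)^{O(1/\gamma)}.$$

In the first setting, the hidden constants depend on the polynomials in Definition 3.1. In the second, we regard the fixed map $\pi_1$ as good.

**Proposition 5.1.** *In either setting, the programs $LP_0(G),\dots,LP_K(G)$ can be solved within the stated time. If the maps are good, then every graph $G$ has a set $X$ with $|X|\le\lambda$ and $f(G;X)\le g_K(G)+\frac14$.*

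*Proof.* Take the states from Lemma 5.2. Apply Lemma 5.3 or Lemma 5.4 to each, and let $X$ be the union of the resulting sets. Only uncut terms can have a witness disjoint from $X$, which gives the inequality.

For width $s$, let $R=2^{\sqrt{\log(4N)\log Q}}$. Then $\Lambda\le2R$ and $Q^r\le QR$, so $|X|\le2BJ\le(QR)^{O(1)}$. The number of states is at most
$$2(mB)^r\le8N(16mK^2s)^r\le N(QR)^{O(1)}.$$
We have $\log Q=O(\log(s\log(n/\beta)/\epsilon))$, and this is $O(\log n)$. Hence $QR=2^{O(\sqrt{\log n\log Q})}\le n^{O(1)}$, which gives both bounds.

For reachability there are $O(n^r)$ states. With $\sigma=2K^2\Lambda$, we have $|X|\le21\sigma^2J$. Here $\Lambda^2=O(n^{4/r})=O(n^\gamma)$ and $J=K^{O(r)}$. ∎

## 6 Releasing Counts

**Algorithm 1** ($\epsilon$-node-private release of a witness query)

*Input:* parameters $\epsilon,\beta$ and a graph $G$.

1. Choose the depth and the maps as in Section 5.2 or 5.3.
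2. Compute $u_i=\lceil g_i(G)\rceil$ for $i=0,\dots,2h$.
3. **Return** the output $\hat f$ of the algorithm of Lemma 2.1 on these values.

**Theorem 6.1 (Releasing Witness Queries Privately).** *In either setting of Section 5.4, Algorithm 1 is $\epsilon$-node-private and runs within the stated time. For every graph $G$, with probability at least $1-\beta$,*
$$f(G;X)\le\hat f\le f(G)\quad\text{for some $X$ with }|X|\le\lambda,$$
*and $f(G)-\hat f\le\min\{DS_\lambda(G),\ K\cdot\mathrm{load}(G)\}$.*

*Proof.* For every choice of maps, Lemmas 4.1 and 4.2 show that the $u_i$ form a ladder. The maps are independent of $G$, so the algorithm is private.

With probability at least $1-\beta$, the maps are good and
$$\lceil g_K(G)\rceil\le u_{2h}\le\hat f\le u_0=f(G).$$
For the set $X$ of Proposition 5.1, the integer $f(G;X)$ is at most $g_K(G)+\frac14$, and hence at most $\lceil g_K(G)\rceil$. The bound in terms of load follows from Lemma 4.1. ∎

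**Corollary 6.1 (Releasing the Distance Distribution Privately).** *For every $1\le t<n$, a polynomial-time $\epsilon$-node-private algorithm outputs $\hat f_1,\dots,\hat f_t$ with the following guarantee. For every $G$, with probability at least $1-1/n$, there is a single set $X$ of $2^{O(\sqrt{\log n\cdot\log(t\log n/\epsilon)})}$ nodes such that $f_i(G\setminus X)\le\hat f_i\le f_i(G)$ for all $i\le t$.*

*Proof.* Run Algorithm 1 on each $f_i$ with parameters $\epsilon/t$ and $\beta=1/(tn)$. The analysis applies unchanged, since the lower bounds on $\epsilon$ and $\beta$ were used only to ensure $K=n^{O(1)}$. Take the union of the $t$ sets. The factor $t$ is absorbed in the bound. ∎

For example, a random $d$-regular graph with fixed $d\ge3$ has diameter at most $\log_{d-1}(n\log n)+O(1)$ with high probability [23]. Only $O(n\log^2n)$ paths of at most that length pass through any node, which bounds the load. The entire distance distribution of such a graph is therefore released with error $n\cdot\mathrm{polylog}(n)/\epsilon$, out of $\binom n2$ pairs.

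Next, let $L_1(G)$ and $L_2(G)$ be the sizes of the largest and second largest components of an undirected graph, with $L_2=0$ if it is connected.

**Corollary 6.2 (Releasing the Size of the Giant Component).** *With the running time and $\lambda$ of the reachability setting, an $\epsilon$-node-private algorithm outputs $\hat L$ such that, with probability at least $1-\beta$,*
$$L_1(G\setminus X)\le\hat L\le L_1(G)+nL_2(G)/L_1(G)\quad\text{for some $X$ with }|X|\le\lambda .$$

*Proof.* Release $\hat f$ for $f_{\rm reach}$, and let $\hat L\ge1$ solve $\hat L(\hat L-1)=\hat f$. Every undirected graph satisfies
$$L_1(L_1-1)\le f_{\rm reach}\le L_1(L_1-1)+nL_2 .$$
The left inequality, applied to $G\setminus X$, gives the lower bound. The right one, applied to $G$, gives $(\hat L-L_1)(\hat L+L_1-1)\le nL_2$, and hence the upper bound. ∎

**Outbreaks.** Suppose each edge transmits an infection independently with a public probability. We want the expected number of nodes infected within $t$ steps from a uniformly random seed. Draw $n^3$ independent scenarios, each fixing a transmission coin for every pair of nodes. Take one term for each scenario, seed and target, with the transmitting paths of at most $t$ edges as witnesses. For any fixed coins this is a witness query of width $t+1$, so Algorithm 1 is private.

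Now apply Hoeffding's inequality and a union bound over $X$. Except with probability $2^{n+1}e^{-2n}$, every value $f(G;X)/n^4$ is within 1 of the expected outbreak size when the nodes of $X$ are immune. So $\hat f/n^4$ satisfies the analogue of (1), up to an additive 1.

## 7 Generic Reduction to Record-Level Privacy

An analyst may want more than the number of answers. For instance, she may want to tabulate nearby pairs by the public locations of their endpoints. Let $\mathcal B_{\epsilon_0}$ be any algorithm on subsets of $[N]$ that is $\epsilon_0$-differentially private with respect to adding or removing one element. We show how to run it with node privacy.

The key fact is that the values $g_i$ control the local sensitivity of the optimal solution, however ties are broken.

**Lemma 7.1.** *Let $G,G'$ be neighbors and $k\ge1$. If $y$ is optimal for $LP_k(G)$ and $y'$ is optimal for $LP_k(G')$, then*
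$$\|y-y'\|_1\le2\big(g_{k-1}(G)-g_{2k+1}(G)\big).$$

*Proof.* By Lemma 4.2, $y'\in Y_{k+1}(G)$. By Lemma 4.3, $y\vee y'\in Y_{2k+1}(G)$. Therefore
$$\|y-y'\|_1=2\|y\vee y'\|_1-\|y\|_1-\|y'\|_1\le g_k(G)+g_k(G')-2g_{2k+1}(G).$$
Both $g_k(G)$ and $g_k(G')$ are at most $g_{k-1}(G)$. ∎

We release a private upper bound on this sensitivity and calibrate to it, following Dwork and Lei [24] and [1, Lemma 6.2].

**Algorithm 2** (Node-private execution of $\mathcal B$)

*Input:* parameters $\epsilon,\beta$, the family $\mathcal B$, and a graph $G$.

1. Choose the depth and the maps as in Section 5.2 or 5.3. Let $k=2h+1$, so that $K=3k$.
2. Obtain $\tau$ by applying Lemma 2.1 to $u_i=\lceil g_i(G)-g_{K-i}(G)\rceil$, for $i=0,\dots,2h$.
3. Compute an optimal $y$ for $LP_k(G)$. Form a set $A$ by including each term $p$ independently with probability $1-y_p$.
4. **Return** $\tau$ and $\mathcal B_{\epsilon_0}(A)$, where $\epsilon_0=\ln\big(1+\frac{\epsilon}{2\tau+1}\big)$.

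**Theorem 7.1 (Generic Reduction).** *In either setting of Section 5.4, Algorithm 2 is $(2\epsilon,\beta)$-node-private. It runs within the stated time, plus one call to $\mathcal B$. The set $A$ contains only true answers. For every $G$, with probability at least $1-\beta$ over Steps 1 and 2:*

1. *$\epsilon_0=\Omega\big(\epsilon/(DS_\lambda(G)+1)\big)$;*
2. *the expected number of answers missing from $A$ is at most $DS_\lambda(G)+1$.*

*Proof.* Fix the maps. For neighbors $G,G'$, Lemma 4.2 gives $g_{i+1}(G')\le g_i(G)$ and $g_{K-i-1}(G')\ge g_{K-i}(G)$. So the $u_i$ form a ladder, and $\tau$ is $\epsilon$-node-private. On input $G$, except with probability $\beta/2$,
$$g_{k-1}(G)-g_{2k+1}(G)\le\tau\le\lceil f(G)-g_K(G)\rceil .\tag{2}$$

Fix a value $\tau$ satisfying (2) and an event $E$. Let $F(y)$ be the probability that $\mathcal B_{\epsilon_0}(A)\in E$ when $A$ is sampled from $y$. The function $F$ is affine in each coordinate, and its values at the two endpoints of a coordinate are within a factor $e^{\epsilon_0}$ of each other. Changing one coordinate by $\eta$ therefore multiplies $F$ by at most $1+|\eta|(e^{\epsilon_0}-1)$.

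By Lemma 7.1, the vectors computed on $G$ and $G'$ satisfy $\|y-y'\|_1\le2\tau$. Hence
$$F(y)\le e^{2\tau(e^{\epsilon_0}-1)}F(y')\le e^\epsilon F(y').$$
Sum over the values of $\tau$ that satisfy (2), using the privacy of $\tau$, and charge the other values to $\beta$. This proves $(2\epsilon,\beta)$-node privacy.

By Lemma 4.1, $A$ contains only answers. The expected number it misses is $f(G)-g_k(G)\le f(G)-g_K(G)$. When the maps are good, this is at most $DS_\lambda(G)+\frac14$ by Proposition 5.1. Then (2) gives $\tau\le DS_\lambda(G)+1$, which proves Item 1. ∎

For example, take $\mathcal B$ to be the Laplace mechanism for a histogram over any public partition of the terms. The noise in each cell has scale $O((DS_\lambda(G)+1)/\epsilon)$, regardless of the number of cells.

## 8 A Limit on Efficient Algorithms

**Assumption 8.1 (Strongish Planted Clique Hypothesis [19]).** *There is a constant $\zeta\in(0,1/2)$ such that no randomized algorithm running in time $M^{o(\log M)}$ distinguishes the following two distributions with success probability $2/3$: the random graph $G(M,1/2)$, and the same graph with a clique planted on $\lceil M^\zeta\rceil$ random nodes.*

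The lower bound applies even to a guarantee weaker than (1), which allows error on both sides and an extra factor of $\lambda$.

**Theorem 8.1.** *Fix $0<a<1/4$ and $t\in\{3,4,\dots\}\cup\{\infty\}$, and let $\lambda=\lfloor2^{(\log n)^a}\rfloor$. Under Assumption 8.1, no polynomial-time $(1,1/n)$-node-private algorithm $\mathcal A$ satisfies*
$$\Pr\big[\,|\mathcal A(G)-f_t(G)|\le\lambda\cdot DS_\lambda(G)\,\big]\ge1-1/n$$
*for all large $n$ and all $n$-node graphs $G$.*

*Proof.* Suppose $\mathcal A$ exists. Given an $M$-node instance of planted clique, set
$$\mu=\log M,\qquad q=\lfloor\mu/\log\mu\rfloor,\qquad L=\lceil100\mu\rceil,\qquad k=10Lq,\qquad n=2^{10k}.$$
Then $\log^2\lambda=O(\mu^{4a})=o(q)$.

Let $H$ be the subgraph induced by the first $\nu=\lceil2kM/\lceil M^\zeta\rceil\rceil$ nodes of the instance. Let $C$ be the part of the planted clique that lies in $H$, with $C=\emptyset$ in the unplanted case.

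*Typical instances.* With probability $1-o(1)$, the following hold.

(i) Every set of $i\ge L$ nodes of $H$ outside $C$ spans at most $\frac23\binom i2$ edges. By Hoeffding's inequality, the failure probability is at most $\sum_{i\ge L}M^ie^{-i(i-1)/36}=o(1)$.

(ii) In the planted case, $\kappa=|C|$ lies in $[k,3k]$, and each node outside $C$ has at most $0.6\kappa$ neighbors in $C$. Indeed, $\kappa$ is hypergeometric with mean $2k+o(1)$, and the second claim fails with probability at most $Me^{-0.02k}=o(1)$.

*Small sets contain few cliques.* We claim that a set of at most $\min\{\lambda,(3/2)^d\}$ nodes outside $C$ contains at most $(\lambda+1)^dL^j$ cliques of size $j$. This is clear if $d=0$ or $j=0$.

For the inductive step, use (i) to repeatedly remove a node with at most $(3/2)^{d-1}$ neighbors among the remaining nodes, until fewer than $L$ nodes remain. At most $L^j$ cliques lie among those that remain. Charge every other clique to its first removed node. By induction, the total is at most
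$$L^j+\lambda(\lambda+1)^{d-1}L^{j-1}\le(\lambda+1)^dL^j .$$
Consequently, any $\lambda$ nodes outside $C$ contain at most $\Gamma L^j$ cliques of size $j$, where $\Gamma=2^{O(\log^2\lambda)}=2^{o(q)}$.

*The reduction.* Build an $n$-node graph $G$ as follows. The $\nu$ nodes of $H$ become *hubs*, and all hubs are adjacent to each other. For each $q$-clique of $H$, add a node adjacent to exactly the hubs in that clique. This uses at most $\nu+\nu^q\le n$ nodes. Join each remaining node to all hubs.

Deleting a set that omits some hub isolates the deleted nodes and the nodes whose cliques were entirely deleted. All other pairs remain within distance 3. In particular, $f_t(G)=\binom n2$.

Let $P_0=\binom kq\ge(10L)^q$, and call an output *low* if it is below $\binom n2-P_0n/4$. Run $\mathcal A(G)$ independently $2^{6k}$ times, and answer "planted" if some output is low. The running time is $2^{O(k)}=M^{o(\log M)}$.

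*The unplanted case.* Deleting $\lambda$ nodes isolates at most $\lambda+\Gamma L^q$ nodes. Hence
$$\lambda\cdot DS_\lambda(G)\le\lambda(\lambda+\Gamma L^q)\,n=o(P_0n).$$
Each output is low with probability at most $1/n$, so the test errs with probability at most $2^{-4k}$.

*The planted case.* Let $G^*=G\setminus C$ and $P=\binom\kappa q\ge P_0$. At least $P$ nodes are isolated in $G^*$, so $f_t(G^*)\le\binom n2-P(n-1)/2$.

Now delete a further set $Y$ of at most $\lambda$ nodes. Each newly isolated node outside $Y$ corresponds to a $q$-clique in $C\cup Y$ with $j\ge1$ nodes outside $C$. By (ii) and the clique bound, the number of such cliques is at most
$$\sum_{j=1}^q\Gamma L^j\,0.6^{\,q-j}\binom{\kappa}{q-j}\;\le\;\Gamma P\,0.6^{\,q}\sum_{j\ge1}\Big(\frac{Lq}{0.6(\kappa-q)}\Big)^j\;\le\;\Gamma P\,0.6^{\,q},$$
where the last step uses $\kappa-q\ge9Lq$. Thus
$$\lambda\cdot DS_\lambda(G^*)\le\lambda(\lambda+\Gamma P\,0.6^q)\,n=o(Pn),$$
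and $\mathcal A(G^*)$ is low with probability at least $1/2$.

The graphs $G$ and $G^*$ differ by at most $3k$ rewirings. Applying privacy once for each, $\mathcal A(G)$ is low with probability at least $e^{-3k}/2-1/n\ge2^{-5k}$. The test therefore answers "planted" with probability $1-o(1)$. This contradicts Assumption 8.1. ∎

The proof relies on the small failure probability. It does not rule out a smaller $\lambda$ for algorithms that may fail with constant probability.
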